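\documentclass[reqno]{amsart}
\usepackage{amssymb,mathrsfs,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{question}[thm]{Question}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{notation*}{Notation}
\setlist[enumerate,1]{label=\textup{(\roman*)}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathscr{L}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title[One X-ray of the Sierpinski gasket]{One X-ray of the Sierpinski gasket:
a sharp smoothness threshold for uniqueness, and a Kaczmarz algorithm}
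\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that a function on the Sierpinski gasket is determined by its averages
over the slices in a single direction, provided the slope is irrational and the
function has Sobolev (or H\"older) smoothness greater than
$\frac12\log_2\frac32=0.292\ldots$. In the Sobolev scale this exponent, half
the dimension of a typical slice, is sharp for almost every direction. In
rational directions no amount of smoothness suffices. The result holds for a
class of planar iterated function system (IFS) measures. Applications include a
convergent Kaczmarz reconstruction from one X-ray, and the exact Sobolev
exponent of almost every projection of the measure.
\end{abstract}

\subjclass[2020]{Primary 28A80, 44A12; Secondary 37C45, 42A55, 65J22.}
\keywords{Sierpinski gasket, iterated function system, slice, X-ray transform,
Riesz product, generic point, Kaczmarz algorithm.}
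\maketitle
\tableofcontents

\section{Introduction}

This paper is about tomography on fractals. Its starting point is the work of
Jorgensen, Song and Tian \cite{JST}, which develops a Kaczmarz algorithm for
sequences of projections, and separately disintegrates the Sierpinski measure
$\mu$ into slices. The best known use of Kaczmarz' method is to recover a
function from its integrals over slices. It is therefore natural to ask how much
of a function $f\in L^2(\mu)$ is remembered by its slice averages, that is, by
its \emph{X-ray}.

One would expect a single X-ray to remember very little. The gasket has
dimension greater than one, so a typical slice has positive dimension, and the
X-ray keeps one number per slice. For Lebesgue measure, even $C^\infty$
functions cannot be recovered from finitely many directions. We show that the
gasket behaves in the opposite way: \emph{every Lipschitz function on it is
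determined by one X-ray, in any direction of irrational slope.}

\begin{flushleft}
\textbf{\emph{Organization and main results.}}
\end{flushleft}

The main result is Theorem \ref{thm:main}. For a class of IFS measures of
dimension $\alpha>1$, it identifies $(\alpha-1)/2$ as the smoothness at which
one X-ray begins to determine a function. Sections \ref{sec:riesz} and
\ref{sec:lines} prepare the proof. Uniqueness is established in Section
\ref{sec:uniq}, together with two applications, Corollaries \ref{cor:kac}
(reconstruction) and \ref{cor:sob} (regularity of projections). Sharpness is
proved in Section \ref{sec:ghost}. In Section \ref{sec:sie} we check that the
gasket belongs to the class (Corollary \ref{cor:gasket}). We also show that, for
both the gasket and the carpet, any positive smoothness suffices in a residual
set of directions (Theorem \ref{thm:baire}).

The mechanism is the following. An X-ray records the Fourier transform of
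$f\mu$ along one line. When $f$ is smooth enough, the fine structure of $\mu$
copies the coarse features of $f$ to very high frequencies. The useful copies
are located at the generic points of a certain Riesz product $\nu$ on the torus.
If $\nu$ has dimension greater than one, every irrational line meets so many of
these points that the fine features of $f$ cannot cancel all the copies.

\section{Slices, X-rays, and ghosts}

\begin{notation*}
Fix an integer $b\ge2$ and an alphabet $B\subsetneq\{0,\dots,b-1\}^2$ with
$N:=\#B>b$. Let $W$ be the attractor of the maps $x\mapsto(x+d)/b$, $d\in B$,
and let $\mu$ be the IFS measure with equal weights. Set
\[
\alpha=\log_bN,\qquad\gamma=\frac{\alpha-1}{2}.
\]
We write $e(t)=e^{2\pi it}$, $e_k(u)=e(k\cdot u)$, and
$\widehat{f\mu}(u)=\int e(u\cdot x)f(x)\,d\mu(x)$. An unmarked norm is that of
$L^2(\mu)$. The constant $C$ may change from line to line.
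\end{notation*}

Each side of the unit square carries at most $b<N$ digits, so
$\mu(\partial[0,1]^2)=0$. Hence the \emph{cells} of level $n$,
\[
b^{-n}(k+W),\qquad k\in B_n:=B+bB+\dots+b^{n-1}B,
\]
are disjoint up to null sets and have measure $N^{-n}$. Discs of radius $r$ have
measure at most $Cr^\alpha$. Let $E_n$ be the conditional expectation onto the
functions which are constant on cells of level $n$.

\begin{defn}
For $0<s<1$, let $H^s(\mu)$ be the Hilbert space with norm
\[
\|f\|_{H^s}^2=\|f\|^2+\iint\frac{|f(x)-f(x')|^2}{|x-x'|^{\alpha+2s}}
\,d\mu(x)\,d\mu(x').
\]
\end{defn}

This space contains all H\"older functions of exponent greater than $s$, and it
is preserved by multiplication with Lipschitz functions. Restricting the double
integral to pairs in a common cell gives
\begin{equation}\label{eq:approx}
\|f-E_nf\|\le Cb^{-ns}\|f\|_{H^s}.
\end{equation}

\begin{defn}
For $\theta\in\R$, put $v=(1,\theta)$ and $\pi_\theta(x)=v\cdot x$. The
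\emph{X-ray} of $f\in L^2(\mu)$ is the measure
$X_\theta f=(f\mu)\circ\pi_\theta^{-1}$ on $\R$. A \emph{ghost} for $\theta$ is
a non-zero $f\in L^2(\mu)$ with $X_\theta f=0$.
\end{defn}

Let $d\mu=\int\sigma^t\,d\xi_\theta(t)$ be the Rohlin disintegration over
$\xi_\theta=\mu\circ\pi_\theta^{-1}$. Then $X_\theta f$ has density
$t\mapsto\int f\,d\sigma^t$ with respect to $\xi_\theta$. So a ghost is a
function with mean zero on almost every slice. Equivalently,
$\widehat{f\mu}(tv)=0$ for all $t\in\R$.

\begin{question}\label{que:main}
For which $s$ and $\theta$ is $X_\theta$ injective on $H^s(\mu)$?
\end{question}

On $\T^2=\R^2/\Z^2$, let $Tu=bu$, and set
\[
p=N^{-1/2}\sum_{d\in B}e_d,\qquad
p_n=\prod_{j=0}^{n-1}p\circ T^j=N^{-n/2}\sum_{k\in B_n}e_k.
\]
The measures $|p_n|^2du$ converge weakly to a probability measure $\nu$; see
Lemma \ref{lem:nu}.

\begin{defn}\label{def:adm}
The alphabet $B$ is \emph{admissible} if
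\begin{enumerate}
\item $p$ has only finitely many zeros in $\T^2$; and
\item $\chi:=\int\log_b|p|^2\,d\nu<1$.
\end{enumerate}
\end{defn}

The alphabet of the Sierpinski gasket is admissible. This and other examples
are treated in Section \ref{sec:sie}.

\begin{thm}\label{thm:main}
Let $B$ be admissible.
\begin{enumerate}
\item For \emph{every} irrational $\theta$ and every $s\in(\gamma,1)$, the map
$X_\theta$ is injective on $H^s(\mu)$.
\item For almost every $\theta$, there is a bounded ghost which belongs to
$H^s(\mu)$ for all $s<\gamma$.
\item Any finitely many rational $\theta$ have a common ghost which is the
restriction of a function in $C^\infty(\R^2)$.
\end{enumerate}
\end{thm}

\begin{rem}
By the trace theorem of \cite{JW}, $H^s(\mu)$ is the space of traces on $W$ of
$H^{s+1-\alpha/2}(\R^2)$. In terms of functions on the plane, the threshold is
thus $H^{1/2}(\R^2)$, whatever the value of $\alpha$.
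\end{rem}

\emph{Literature guide}: Non-uniqueness for Lebesgue measure is classical
\cite{SSW}, and part (iii) is the familiar switching construction of discrete
tomography \cite{AG}. A single X-ray is known to suffice in situations where a
slice carries only one point. This is so for lattice sets and irrational slopes
\cite{AG}, and for typical projections of measures of dimension less than one
\cite{BGS}. Part (i) is of a different nature, as part (ii) shows. The expansions
in \cite{JST} and in its successor \cite{BHJW} recover $f$ from a full quadrant
of Fourier coefficients; here one line of frequencies is enough. We know of no
earlier work on Question \ref{que:main}.

Our one deep input is Shmerkin's theorem on $L^q$ dimensions \cite{Sh}, which
gives \emph{upper} bounds for all irrational slices. We shall need a matching
lower bound. Part (ii) starts from the Fourier proof of Marstrand's theorem, due
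to Kaufman; see \cite{Ma}. For recent results on the regularity of prescribed
projections, when the IFS has rotations, see \cite{ARW,JS}.

\section{A Riesz product, and two systems of isometries}\label{sec:riesz}

Measures such as $\nu$, and isometries like those below, come from the theory of
wavelets on fractals of Dutkay and Jorgensen \cite{DJ}; for the gasket see
\cite{DMP}. We include proofs of what we use. Define the transfer operator
\[
(\cL h)(u)=b^{-2}\sum_{Tu'=u}|p(u')|^2h(u').
\]

\begin{lem}\label{lem:nu}
The weak limit $\nu$ exists, satisfies $\nu\circ\cL=\nu$, and is $T$-invariant
and mixing. If $p$ has finitely many zeros, then there is $c_0>0$ with
\begin{equation}\label{eq:marg}
\nu\{u:\dist(u_i,a)\le r\}\le Cr^{c_0}\qquad(a\in\T,\ r>0,\ i=1,2),
\end{equation}
and the entropy of $\nu$ is $D\log b$, where $D:=2-\chi$.
\end{lem}

\begin{proof}
Averaging over the preimages under $T^n$ keeps only the frequencies in
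$b^n\Z^2$. Thus $\cL1=1$, and
\[
\cL^ne_l=N^{-n}\sum e_{(k+l-k')/b^n},
\]
summed over the $k,k'\in B_n$ with $k'\equiv k+l\pmod{b^n}$. Each $k$ has at
most one partner $k'$, and $k'=k+l$ unless $k+l\notin[0,b^n)^2$. The proportion
of such exceptional $k$ tends to zero, because $\mu(\partial[0,1]^2)=0$. The
constant term $N^{-n}\#(B_n\cap(B_n-l))$ is non-decreasing in $n$, because
$B_{n+1}=B_n+b^nB$. Hence $\cL^nh$ converges uniformly to a constant
$\int h\,d\nu$ for every continuous $h$. The first assertions now follow from
\[
\int h|p_n|^2du=\int\cL^nh\,du,\qquad
\cL^n\bigl(h\cdot(h'\circ T^n)\bigr)=h'\,\cL^nh.
\]

Put $q(u_1)=\int|p|^2du_2$. Then $\int|p_n|^2du_2=\prod_{j<n}q(b^ju_1)$, and
$q\le N^{-1}\sum_ir_i^2$, where $r_i$ is the number of digits in row $i$. If all
non-empty rows were full, $p$ would vanish on the circle $u_1=1/b$. So
$q\le b^{1-c_0}$ for some $c_0>0$. For $m\ge n$, the first marginal of
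$|p_m|^2du$ therefore gives mass at most $b^{-c_0n}$ to each interval of length
$b^{-n}$. This yields \eqref{eq:marg} for $i=1$, and the case $i=2$ is the same.

Finally, $\nu\circ\cL=\nu$ says that the conditional probability of $u$, given
$Tu$, is $b^{-2}|p(u)|^2$. The partition by first digits is a generator, so the
entropy is $-\int\log(b^{-2}|p|^2)\,d\nu$.
\end{proof}

From here to the end of Section \ref{sec:uniq}, $B$ is admissible. Thus $D>1$.

If $g=E_ng$ takes the value $g_k$ on the cell $b^{-n}(k+W)$, set
\[
U_ng=N^{-n/2}\sum_{k\in B_n}g_ke_k,\qquad V_ng=U_ng/p_n.
\]
Then $U_n$ is an isometry into $L^2(\T^2,du)$. The cell with index $k$ splits
into the cells with indices $bk+d$, $d\in B$. From this and from
self-similarity, we get
\begin{gather}
U_{n+1}g=p\cdot(U_ng)\circ T,\qquad V_{n+1}g=(V_ng)\circ T,\label{eq:shift}\\
\widehat{g\mu}(b^nu)=N^{-n/2}\,(U_ng)(u)\,\widehat\mu(u),\qquad u\in\R^2.
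\label{eq:ft}
\end{gather}

\begin{lem}\label{lem:iso}
Each $V_n$ is an isometry into $L^2(\nu)$. For every non-zero $f\in L^2(\mu)$
there is $c>0$ such that, for all large $n$,
\begin{equation}\label{eq:visible}
\nu\{|U_nE_nf|>c|p_n|\}>c.
\end{equation}
\end{lem}

\begin{proof}
The function $p_n$ has finitely many zeros, and $\nu$ has no atoms. The elements
of $B_n$ are distinct modulo $b^n$. So for $\nu$-a.e. $u$,
\[
\cL^n(|V_ng|^2)(u)=b^{-2n}\sum_{T^nu'=u}|U_ng(u')|^2=\|g\|^2.
\]
Integration gives the first claim.

Let $\|f\|=1$ and $\Phi_n=V_nE_nf$. Fix $m$ with $\|f-E_mf\|\le1/4$. For
$n\ge m$, we have $\|\Phi_n\|_{L^2(\nu)}\ge3/4$ and, by \eqref{eq:shift},
$\|\Phi_n-\Phi_m\circ T^{n-m}\|_{L^2(\nu)}\le1/4$. The functions
$\Phi_m\circ T^j$ all have the same distribution. Hence there is
$c\in(0,1/8)$ such that $\|1_A\,\Phi_m\circ T^j\|_{L^2(\nu)}\le1/8$ for all $j$,
whenever $\nu(A)\le c$. If \eqref{eq:visible} failed, we would get
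$\|\Phi_n\|_{L^2(\nu)}\le c+\frac18+\frac14<\frac34$.
\end{proof}

\section{Lines of irrational slope}\label{sec:lines}

Fix an irrational $\theta$. Let $\cD_n$ be the partition of $[0,1)$ into $b^n$
equal half-open intervals. A \emph{square of level $n$} is a product of two of
them. Put
\[
\lambda_y(t)=(t,y+\theta t)\in\T^2,\qquad y\in\T,\ t\in[0,1).
\]
The map $T^n$ takes the part of such a segment above an interval of $\cD_n$
onto another such segment:
\begin{equation}\label{eq:branch}
T^n\lambda_y\bigl(b^{-n}(l+t)\bigr)=\lambda_{b^ny+l\theta}(t),
\qquad0\le l<b^n.
\end{equation}
For $F\ge0$ on $\T^2$, define
\[
[F]_n=\sup_{y}\sum_{J\in\cD_n}\sup_{t\in J}F(\lambda_y(t)).
\]
By \eqref{eq:branch},
\begin{equation}\label{eq:submult}
[F\cdot(F'\circ T^n)]_{n+m}\le[F]_n[F']_m.
\end{equation}
We also use the parallelograms $\Pi(J,I)=\{\lambda_y(t):t\in J,\ y\in I\}$,
where $J,I\in\cD_n$. They partition $\T^2$, and each of them meets at most
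$C_\theta$ squares of level $n$.

\subsection{Upper bounds}

\begin{lem}[after Shmerkin]\label{lem:sh}
Give the squares of level $\ell$ weights $w(Q)\in[0,b^{-\ell}]$, with sum at
most $1$. View a square of level $n\ell$ as a word of $n$ squares of level
$\ell$, and give it the product weight. For each $\eps>0$ there is
$C=C(w,\theta,\eps)$ with the following property. For all $n$, the squares of
level $n\ell$ which meet a given strip in $\R^2$, of slope $\theta$ and width
$r\ge b^{-n\ell}$, have total weight at most $Cr^{1-\eps}$.
\end{lem}

\begin{proof}
We use the following case of \cite[Theorem 1.11 and Lemma 1.7]{Sh}. Let $\beta$
be the self-similar measure on $\R$ for maps $x\mapsto x/M+a_i$ and
probabilities $w_i$. Suppose that, for some $R$ and infinitely many $n$, the
$n$-fold compositions send $0$ to distinct, $M^{-Rn}$-separated points. Then for
$q>1$ the $L^q$ dimension of $\beta$ is
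$\min\{1,\ \log_M(\sum w_i^q)/(1-q)\}$. If this equals $1$ for all $q$, then
$\beta(I)\le C_\eps|I|^{1-\eps}$ for all intervals $I$.

Let $M=b^\ell$. Increase the weights until their sum is $1$, keeping them at
most $1/M$. Then $\sum w^q\le M^{1-q}$. Let $\beta$ be the image of the
resulting planar IFS measure under $x\mapsto x_2-\theta x_1$. It remains to
check separation, which is well known for irrational slopes \cite{Ho}. For
infinitely many $n$, the interval $[M^n,M^{n+1})$ contains a continued fraction
denominator of $\theta$. For these $n$ we have
$|k_2-\theta k_1|\ge\frac12M^{-n-1}$ for all non-zero $k\in\Z^2$ with
$|k_1|<M^n$.
\end{proof}

\begin{lem}\label{lem:sieve}
If $g=E_ng$, then $[\,|U_ng|^2]_n\le C_\eps b^{n(\alpha+\eps)}\|g\|^2$ for each
$\eps>0$.
\end{lem}

\begin{proof}
Write $F(t)=U_ng(\lambda_y(t))=\sum_{k\in B_n}c_ke(\pi_\theta(k)t)$, where
$\sum|c_k|^2=\|g\|^2$. Apply Lemma \ref{lem:sh} with weights $1/N$ on $B$ and
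slope $-1/\theta$. It shows that a unit interval contains at most
$A=C_\eps b^{n(\alpha-1+\eps)}$ of the frequencies $\pi_\theta(k)$. Majorize
$1_{[0,1]}$ by an integrable function with compactly supported Fourier
transform. This gives
\[
\int_0^1|F|^2\le CA\|g\|^2,\qquad\int_0^1|F'|^2\le CAb^{2n}\|g\|^2.
\]
Now sum $\sup_J|F|^2\le2b^n\int_J|F|^2+2b^{-n}\int_J|F'|^2$ over $J\in\cD_n$.
\end{proof}

\begin{lem}\label{lem:upper}
Let $\eps>0$. For all large $m$ there is an open set $O\subset\T^2$ with
$\nu(O)>1-\eps$ which, for each $I\in\cD_m$, meets at most $b^{m(D-1+\eps)}$ of
the parallelograms $\Pi(J,I)$, $J\in\cD_m$.
\end{lem}

\begin{proof}
By the Shannon--McMillan--Breiman theorem, for some $\ell\ge1/\eps$ there is a
family of at most $b^{\ell(D+\eps)}$ squares of level $\ell$ whose union has
measure greater than $1-\eps$. As $D>1$, we may assume that it has at least
$b^\ell$ members. Let $w$ be the average of the uniform distribution on this
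family and the uniform distribution on all squares of level $\ell$. Then
$w\le b^{-\ell}$, and
\[
\int-\log_bw\,d\nu\le1+\ell(D+\eps)+2\ell\eps\le\ell(D+4\eps).
\]
Let $O$ be the union of the interiors of those squares of level
$\lceil m/\ell\rceil\ell$ which have weight at least $b^{-m(D+5\eps)}$. By the
ergodic theorem for $T^\ell$, and by \eqref{eq:marg}, $\nu(O)>1-\eps$ for large
$m$.

The set $\bigcup_J\Pi(J,I)$ is covered by a bounded number of strips of width
$b^{-m}$. By Lemma \ref{lem:sh} it meets at most $Cb^{m(D-1+6\eps)}$ of these
squares, and each square lies above a single $J$. Now replace $\eps$ by
$\eps/7$.
\end{proof}

\subsection{Regular points}

Let $\varphi=\log_b|p|^2$. Define the discrepancy
\[
\Delta_n(u)=\sup_h\Bigl|\sum_{i<n}h(T^iu)-n\int h\,d\nu\Bigr|,
\]
where $h$ runs over the real $1$-Lipschitz functions on $\T^2$. Then
$\Delta_n\le n$, and
\begin{equation}\label{eq:disc}
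\Delta_{n+m}\le\Delta_n+\Delta_m\circ T^n,\qquad
|\Delta_n(u)-\Delta_n(u')|\le\sum_{i<n}\dist(T^iu,T^iu').
\end{equation}
A point $u$ is generic for $\nu$ exactly when $\Delta_n(u)=o(n)$.

\begin{defn}
A number $t\in[0,1)$ is \emph{regular} if $tv=\lambda_0(t)$ is generic for
$\nu$, and $\frac1n\log_b|p_n(tv)|^2\to\chi$.
\end{defn}

\begin{prop}\label{prop:regular}
The set of regular $t$ has Hausdorff dimension at least $D-1$.
\end{prop}

Two lemmas are needed. The first deals with the zeros of $p$, by a condition on
the first coordinate only.

\begin{lem}\label{lem:safe}
There are a set $\Lambda\subset[0,1)$ and a constant $C_0$ with the following
property. Call $J\in\cD_L$ \emph{safe} if $J\subset\Lambda$, and
\[
\sum_{i<L}\varphi(T^iu)^2\le C_0L\quad\text{whenever }u_1\in J
\text{ and }b^Lu_1\in\Lambda\pmod1.
\]
Then for all large $L$, the set of $u$ for which $u_1$ lies in a safe interval
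of $\cD_L$ has $\nu$-measure at least $1/2$.
\end{lem}

\begin{proof}
Let $Z\subset\T$ be a non-empty finite set containing the first coordinates of
the zeros of $p$. Put $\omega(t)=-\log_b\dist(t,Z)$. By the \L ojasiewicz
inequality, $|\varphi(u)|\le C\omega(u_1)$. By \eqref{eq:marg},
$a:=\int\omega(u_1)^2d\nu<\infty$, and we can choose $k$ with
\[
\sum_{j>k}\nu\{\dist(u_1,Z)<2b^{-j}\}<1/8.
\]
Let $\Lambda$ be a finite union of $b$-adic intervals, at positive distance from
$\bigcup_{j=0}^kb^jZ$, with $\nu\{u_1\in\Lambda\}>7/8$. With probability at
least $1/2$, a point $u$ satisfies
\[
u_1\in\Lambda,\quad\sum_{i<L}\omega(b^iu_1)^2\le8aL,\quad
\dist(b^iu_1,Z)\ge2b^{i-L}\ \ (0\le i<L-k).
\]
Let $u$ be such a point, and let $u_1\in J\in\cD_L$. For large $L$ we have
$J\subset\Lambda$. Suppose $t\in J$ and $b^Lt\in\Lambda$. Then
$\omega(b^it)\le\omega(b^iu_1)+1$ for $i<L-k$. For $L-k\le i<L$, the choice of
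$\Lambda$ bounds $\omega(b^it)$ by a constant. So $J$ is safe, for a suitable
$C_0$.
\end{proof}

Intervals correspond to finite words of digits. Note that a concatenation of
safe words is safe.

\begin{lem}\label{lem:every}
Let $0<\eps<D-1$. There is $n\ge1$ such that, for \emph{every} $y\in\T$, at least
$b^{n(D-1-\eps)}$ safe intervals $J\in\cD_n$ satisfy
$\Delta_n\le\eps n$ on $\lambda_y(J)$.
\end{lem}

\begin{proof}
We obtain such intervals first for a not too small set of $y$, then for most
$y$, and then for all $y$. Fix $0<\eps'<\min(\eps,1/8)$ with
$(\frac32\eps'\ln b)^{1/2}\le\eps/16$. Let $L$ be large, and put
$K=\lfloor b^{L(D-1-\eps)}\rfloor+1$.

\emph{Step 1.} Let $O$ be given by Lemma \ref{lem:upper} for $\eps'$ and $m=L$.
Let $Y$ be the set of $u\in O$ such that $u_1$ lies in a safe interval of
$\cD_L$, $\Delta_L(u)\le\eps L/8$, and the square of level $L$ containing $u$ has
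measure at most $b^{-L(D-\eps')}$. By Lemma \ref{lem:safe}, the ergodic theorem,
and the Shannon--McMillan--Breiman theorem, $\nu(Y)\ge1/4$. Hence $Y$ meets at
least $b^{L(D-\eps')}/(4C_\theta)$ parallelograms of level $L$.

Let $\mathcal I$ be the set of $I\in\cD_L$ for which $Y$ meets at least $K$ of
the $\Pi(J,I)$. Then
\[
\#\mathcal I\cdot b^{L(D-1+\eps')}+b^LK\ge b^{L(D-\eps')}/(4C_\theta).
\]
For large $L$, this gives $\#\mathcal I\ge b^{L(1-3\eps')}$.

\emph{Step 2.} This step is the blowing-up argument of information theory.
Identify $\cD_L$ with $\{0,\dots,b-1\}^L$, equipped with the uniform
probability. Let $h(I)$ be the Hamming distance from $I$ to $\mathcal I$. By the
bounded differences inequality \cite{Mc}, each of the events
$\pm(h-\E h)\ge x$, $x\ge0$, has probability at most $\exp(-2x^2/L)$. Since $h=0$
with probability at least $b^{-3\eps'L}$, we get $\E h\le\eps L/16$. Call $I$
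\emph{bad} if $h(I)>\eps L/8$. The proportion of bad $I$ then tends to $0$ as
$L\to\infty$.

If $I$ is not bad, then $I=I'+z$ with $I'\in\mathcal I$ and
$z=\sum_{j=1}^Lz_jb^{-j}$. Here the $z_j$ are integers, $|z_j|<b$, and at most
$\eps L/8$ of them are non-zero. Consequently
$\sum_{i<L}\dist(b^iz,\Z)\le\eps L/8$. Since $\Pi(J,I)=\Pi(J,I')+(0,z)$, it
follows from \eqref{eq:disc} that there is a set $\mathcal J(I)$ of exactly $K$
safe intervals with
\begin{equation}\label{eq:goodblock}
\Delta_L\le\eps L/4+C\le\eps L/2\quad\text{on }\Pi(J,I),\qquad J\in\mathcal J(I).
\end{equation}
For bad $I$, let $\mathcal J(I)$ be any set of $K$ safe intervals of $\cD_L$.
Call $\Pi(J,I)$ \emph{selected} if $J\in\mathcal J(I)$, and \emph{bad} if $I$ is
bad.

\emph{Step 3.} Choose $\eta\in(0,1)$ with $4C_\theta\eta^{\eps/2}<1$. Fix $L$ so
large that at most $\eta b^L$ intervals are bad, and $\eta K\ge1$. Given $y$ and
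$r$, consider those $t$ for which all the points $T^{iL}\lambda_y(t)$,
$0\le i<r$, lie in selected parallelograms. By \eqref{eq:branch}, these $t$ fill
exactly $K^r$ safe intervals of $\cD_{rL}$, and the sequence of parallelograms
is constant on each. Let $S$ be the number of these intervals for which more
than $\eps r/2$ of the parallelograms are bad.

We assign weights to the squares of level $L$. A square which meets a bad
selected parallelogram gets weight $(2C_\theta\eta Kb^L)^{-1}$. Any other square
which meets a selected parallelogram gets weight $(2C_\theta Kb^L)^{-1}$. The
rest get weight $0$. These weights are at most $b^{-L}$, and their sum is at
most $1$.

Above each of the $S$ intervals, the segment $\lambda_y$ meets a square of level
$rL$ whose weight is at least $(2C_\theta Kb^L)^{-r}\eta^{-\eps r/2}$. On the
other hand, by Lemma \ref{lem:sh}, all the squares of level $rL$ met by
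$\lambda_y$ weigh at most $C2^rb^{-rL}$ together, with $C$ independent of $r$ and
$y$. Hence, for large $r$ and all $y$,
\[
S\le C(4C_\theta\eta^{\eps/2})^rK^r\le K^r/2.
\]
On the remaining intervals, $\Delta_{rL}\circ\lambda_y\le\eps rL$ by
\eqref{eq:disc} and \eqref{eq:goodblock}. Finally,
$K^r/2\ge b^{rL(D-1-\eps)}$ for large $r$. Take $n=rL$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:regular}]
Take $\eps_i\to0$, and let $n_i$ be given by Lemma \ref{lem:every}. By repeating
each pair $(\eps_i,n_i)$ often enough, we may assume that
$n_{i+1}=o(n_1+\dots+n_i)$. Choose the digits of $t$ at random, in blocks of
lengths $n_1,n_2,\dots$, starting from the segment $\lambda_0$. The blocks
already chosen determine a segment $\lambda_y$ by \eqref{eq:branch}. The next
block is drawn uniformly from the intervals which the lemma provides for that
$y$.

Each word of length $n$ then has probability at most $b^{-n(D-1-o(1))}$. In
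particular, $t$ is almost surely not $b$-adic. By the mass distribution
principle, it suffices to show that $t$ is almost surely regular.

By \eqref{eq:disc}, $\Delta_n(tv)=o(n)$. Since all blocks are safe,
$\limsup\frac1n\sum_{i<n}\varphi(T^itv)^2\le C_0$. For $a>0$, the function
$\max(\varphi,-a)$ is continuous, and differs from $\varphi$ by at most
$\varphi^2/a$. Letting $a\to\infty$, we conclude that
$\frac1n\sum_{i<n}\varphi(T^itv)\to\chi$.
\end{proof}

\section{Uniqueness, and a Kaczmarz algorithm}\label{sec:uniq}

\subsection{Proof of Theorem \ref{thm:main}(i)}

Suppose that $f\in H^s(\mu)$ is a ghost, where $s=\gamma+\delta$ and $\delta>0$.
We shall show that the regular $t$ form a set of dimension less than $D-1$,
contrary to Proposition \ref{prop:regular}.

\emph{Step 1: Two estimates.} Put
\[
G_j=U_jE_jf,\qquad R_j=U_j(E_jf-E_{j-1}f).
\]
Since $2s=\alpha-1+2\delta$, Lemma \ref{lem:sieve} and \eqref{eq:approx} give
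\begin{equation}\label{eq:R}
[\,|R_j|^2]_j\le Cb^{j(1-\delta)}.
\end{equation}
Expand $f=E_if+\sum_{j>i}(E_jf-E_{j-1}f)$ in the equation
$\widehat{f\mu}(b^itv)=0$. By \eqref{eq:ft},
\[
|G_i(tv)\,\widehat\mu(tv)|\le\sum_{j>i}N^{(i-j)/2}\,|R_j(b^{i-j}tv)|.
\]
The map $t\mapsto b^{i-j}t$ takes distinct intervals of $\cD_i$ to distinct
intervals of $\cD_j$. So Minkowski's inequality, \eqref{eq:R}, and $N>b$ give
\begin{equation}\label{eq:G}
\sum_{J\in\cD_i}\sup_{t\in J}|G_i(tv)\,\widehat\mu(tv)|^2\le Cb^{i(1-\delta)}.
\end{equation}

\emph{Step 2: Parameters.} Let $c$ be the constant of Lemma \ref{lem:iso}; it
depends on $f$ only. Let $\eps>0$ be small. By Lemma \ref{lem:upper}, the
ergodic theorem for $\varphi$, and the identity $(D-1)+\chi=1$, there are
$m\ge1/\eps$ and an open set $O$ with
\begin{equation}\label{eq:O}
\nu(O)>1-\eps,\qquad[\,1_O|p_m|^2]_m\le b^{m(1+\eps)}.
\end{equation}
Choose $n\ge m/\eps$ so large that the open set $A=\{|G_n|>c|p_n|\}$ has
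$\nu(A)>c$, that $2\sum_{j>n}b^{-j\delta/8}<c$, and that $b^{n\delta/4}$ exceeds
the constants in \eqref{eq:R} and \eqref{eq:G}.

For a regular $t$, write $u^i=T^i(tv)$. Note that $p(u^i)\ne0$ for all $i\ge0$.
Call an integer $i>n$ \emph{marked} if $u^{i-n}\in A$. Let $\Gamma_K$ be the set
of regular $t$ such that $|\widehat\mu(tv)|\ge1/K$ and, for all $M\ge K$,
\begin{gather}
\#\{i\le M:i\text{ is marked}\}\ge cM,\qquad
\#\{i<M:u^i\notin O\}\le\eps M,\label{eq:freq}\\
|p_M(tv)|^2\ge b^{M(\chi-\eps)}.\label{eq:large}
\end{gather}
The sets $A$ and $O$ are open, and the entire function $\widehat\mu(tv)$ has
finitely many zeros in $[0,1]$. So the sets $\Gamma_K$, $K=1,2,\dots$, cover all
but finitely many regular $t$. Fix $K$, a point $t\in\Gamma_K$, and
$M\ge\max(K,n)$.

\emph{Step 3: Each marked time forces a large term.} By \eqref{eq:shift}, for
$i>n$,
\[
\frac{G_i}{p_i}(u^0)=\frac{G_n}{p_n}(u^{i-n})
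+\sum_{j=n+1}^i\frac{R_j}{p_j}(u^{i-j}).
\]
If $i$ is marked, the first term on the right exceeds $c$ in modulus. By the
choice of $n$, at least one of the following holds:
\begin{align}
|p_j(u^{i-j})|^2&\le b^{j\delta/4}|R_j(u^{i-j})|^2
\quad\text{for some }j\in(n,i];\label{eq:winR}\\
|p_i(u^0)|^2&\le b^{i\delta/4}|G_i(u^0)|^2.\label{eq:winG}
\end{align}
Accordingly, attach to $i$ one \emph{window}, either $(i-j,i]$ or $(0,i]$.

We now cut $(0,M]$ into pieces. Take the window of the largest marked $i\le M$.
Then take the window of the largest marked time not exceeding the left endpoint
of that window, and so on. These windows are disjoint and longer than $n$. They
cover all marked times up to $M$, so their total length is at least $cM$.

At most $M/n+1$ gaps remain. Cut each gap from left to right. At position $i$,
cut off the \emph{block} $(i,i+m]$ if it fits in the gap and $u^i\in O$.
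Otherwise, cut off the \emph{single step} $(i,i+1]$. By \eqref{eq:freq}, the
number of single steps is at most
\[
\eps M+m(M/n+1)\le3\eps M.
\]
So there are at most $M/m+3\eps M\le4\eps M$ pieces in all.

The \emph{pattern} of $t$ is this partition, together with a record of whether
the first piece is a window coming from \eqref{eq:winG}. The number of possible
patterns is at most
\[
2\sum_{k\le4\eps M}\binom Mk\le2b^{\kappa(\eps)M},
\qquad\text{where }\kappa(\eps)\to0\text{ as }\eps\to0.
\]

\emph{Step 4: Counting.} Let $\Gamma$ be the set of $t\in\Gamma_K$ with a given
pattern. The function $|p_M(tv)|^2$ is the product of the factors $|p_j(u^i)|^2$
over the pieces $(i,i+j]$. On $\Gamma$, each factor is at most $F(u^i)$, where
$F$ is given by the table below; see \eqref{eq:R} and \eqref{eq:O}.
\[
\begin{array}{l|c|c}
\text{piece of length }j&F&\text{bound for }[F]_j\\ \hline
\text{window from \eqref{eq:winR}}&b^{j\delta/4}|R_j|^2&b^{j(1-\delta/2)}\\
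\text{block}&1_O|p_m|^2&b^{m(1+\eps)}\\
\text{single step}&|p|^2&b^3
\end{array}
\]
A window from \eqref{eq:winG} can only be the first piece, and there the sum
defining $[F]_j$ is needed only for $y=0$. By \eqref{eq:G}, such a window
contributes at most $K^2b^{j(1-\delta/2)}$. Multiplying as in
\eqref{eq:submult}, we obtain
\[
\sum_{J\in\cD_M}\ \sup_{t\in J\cap\Gamma}|p_M(tv)|^2
\le K^2b^{M(1-c\delta/2+7\eps)}.
\]
Now use \eqref{eq:large}, sum over the patterns, and recall that $1-\chi=D-1$.
The number of intervals of $\cD_M$ which meet $\Gamma_K$ is at most
\[
2K^2\,b^{M(D-1-c\delta/2+8\eps+\kappa(\eps))}.
\]
Since $c$ does not depend on $\eps$, we may arrange that
$8\eps+\kappa(\eps)\le c\delta/4$. Then every $\Gamma_K$, and hence the set of
regular $t$, has Hausdorff dimension at most $\max(0,D-1-c\delta/4)<D-1$. This
contradiction completes the proof.\qed

\subsection{Reconstruction from one X-ray}

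Let $\theta$ be irrational, $\gamma<s<1$, and $\mathscr H=H^s(\mu)$. List the
dyadic intervals $I_j\subset\R$ with $\xi_\theta(I_j)>0$. Let
$a_j\in\mathscr H$ represent the functional $f\mapsto(X_\theta f)(I_j)$, and let
$P_j$ be the selfadjoint projection in $\mathscr H$ onto $\mathbb Ca_j$. Each
$P_jf$ can be computed from the X-ray alone.

\begin{cor}\label{cor:kac}
Let $j_1,j_2,\dots$ be i.i.d., taking each value $j$ with positive probability.
For $f\in\mathscr H$, put $f_0=0$ and
\[
f_n=f_{n-1}+P_{j_n}(f-f_{n-1}).
\]
Then $f_n\to f$ in $\mathscr H$, almost surely and in mean square.
\end{cor}

\begin{proof}
By Theorem \ref{thm:main}(i), the operator $S=\E P_{j_1}$ is injective. It is
compact, so the lower bound assumed in the random Kaczmarz theorem of
\cite{JST} is not available. But injectivity is enough (cf. \cite{KM}), as we
now recall. All norms in this proof are those of $\mathscr H$.

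Let $r_n=f-f_n$, so that $\E r_n=(1-S)^nf$. By convexity,
\[
\E\|r_n\|^2-\E\|r_{n+1}\|^2=\E\langle r_n,Sr_n\rangle
\ge\langle f,S(1-S)^{2n}f\rangle.
\]
The right-hand sides sum to $\langle f,(2-S)^{-1}f\rangle\ge\frac12\|f\|^2$.
Hence $a:=\lim\E\|r_n\|^2\le\frac12\|f\|^2$. Restarting at time $m$ gives
$a\le\frac12\E\|r_m\|^2$ for every $m$, and so $a=0$. Since $\|r_n\|$ is
non-increasing, it also tends to $0$ almost surely.
\end{proof}

\subsection{Regularity of projections}

Let $\mu'$ be a measure with $0\le\mu'\le\mu$. For $0<a<\alpha$, its $a$-energy
is finite; that is, $\int|\widehat{\mu'}(u)|^2|u|^{a-2}du<\infty$. Polar
coordinates then give the classical fact \cite{Ma} that, for almost every
$\theta$,
\begin{equation}\label{eq:kauf}
\mu'\circ\pi_\theta^{-1}\text{ has a density in }H^s(\R)
\text{ for all }s<\gamma.
\end{equation}
For $\mu$ itself, no irrational direction does better.

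\begin{cor}\label{cor:sob}
If $\theta$ is irrational and $s>\gamma$, then $\xi_\theta\notin H^s(\R)$. Hence
$\sup\{s:\xi_\theta\in H^s(\R)\}=\gamma$ for almost every $\theta$.
\end{cor}

\begin{proof}
Suppose that $\xi_\theta\in H^s(\R)$ with $s>0$, and put $F(t)=\widehat\mu(tv)$.
Since $\xi_\theta$ has compact support, both $F$ and $F'$ lie in
$L^2(|t|^{2s}dt)$. Thus
\[
\sum_{l\ge1}l^{2s}\sup_{[l,l+1]}|F|^2<\infty.
\]
Let $t>0$ be regular, with $F(t)\ne0$. By \eqref{eq:ft},
$|F(b^nt)|^2=b^{n(\chi-\alpha+o(1))}$. So for large $n$, the term with
$l=\lfloor b^nt\rfloor$ is at least $b^{n(2s+\chi-\alpha-\eps)}$. There are at
most $Cb^{n(\alpha-\chi-2s+\eps)}$ such terms. Proposition \ref{prop:regular}
now forces $1-\chi\le\alpha-\chi-2s$, that is, $s\le\gamma$.
\end{proof}

\section{Construction of ghosts}\label{sec:ghost}

Admissibility is not used in this section.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
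Let $\theta$ be irrational and such that \eqref{eq:kauf} holds for $\mu$ and for
$x_2\mu$. Write $\pi=\pi_\theta$, and let $\rho$ and $\rho_1$ be the two
densities, so that $0\le\rho_1\le\rho$. Define
\[
g=\frac{\rho}{1+\rho},\qquad g_1=\frac{\rho_1}{1+\rho},\qquad
f(x)=x_2\,g(\pi x)-g_1(\pi x).
\]
Then $f$ is bounded, and $X_\theta f=(\rho_1g-\rho g_1)\,dt=0$.

\emph{The function $f$ is non-zero.} We have $g\circ\pi>0$ $\mu$-a.e. So if
$f=0$, then $x_2$, and hence $x$, is a.e. a Borel function of $\pi x$. The $N$
cells of level one then have mutually singular projections. Thus the terms in
\[
\rho(t)=\sum_{d\in B}\frac bN\,\rho(bt-\pi d)
\]
are orthogonal in $L^2(\R)$. This gives $\|\rho\|_2^2=(b/N)\|\rho\|_2^2$, which
is impossible.

\emph{The density $\rho$ lies in $L^q(\R)$ for $2\le q<\infty$.} Fix
$0<s<s'<\gamma$. Let $\rho^{(n)}$ be the average of $\rho$ over $b$-adic
intervals of length $b^{-n}$. The difference $\rho^{(n+1)}-\rho^{(n)}$ is
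$O(b^{-ns'})$ in $L^2$. By Lemma \ref{lem:sh}, it is $O(b^{n\eps})$ in
$L^\infty$ for each $\eps>0$. So these differences are summable in $L^q$.

\emph{The function $f$ lies in $H^s(\mu)$.} Both $g$ and $g_1$ are bounded
Lipschitz functions of $(\rho,\rho_1)$. Let $h$ be either of them. Then
$\|h(\cdot+z)-h\|_2\le C|z|^{s'}$. The function
\[
\Omega_r(t)=\frac1r\int_{-2r}^{2r}|h(t+z)-h(t)|\,dz
\]
therefore satisfies $\|\Omega_r\|_\infty\le C$ and $\|\Omega_r\|_2\le Cr^{s'}$.
Moreover, $|h(t)-h(t')|\le\Omega_r(t)+\Omega_r(t')$ whenever $|t-t'|\le r$. By
H\"older's inequality,
\[
\iint_{|x-x'|\le r/|v|}|h(\pi x)-h(\pi x')|^2\,d\mu\,d\mu
\le Cr^\alpha\int\Omega_r^2\,\rho\,dt
\le C\|\rho\|_q\,r^{\alpha+2s'(1-1/q)}.
\]
Choose $q$ with $s'(1-1/q)>s$, and sum over dyadic $r$. We get
$h\circ\pi\in H^s(\mu)$, and so $f\in H^s(\mu)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
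For rational $\theta$, the set $\pi_\theta(B_n)$ has $O(b^n)$ elements. Since
$N>b$, there are $n$ and distinct $k,k'\in B_n$ with
$\pi_\theta k=\pi_\theta k'$. Let $h\in C_c^\infty((0,1)^2)$ be non-zero in
$L^2(\mu)$. Then
\[
h(b^nx-k)-h(b^nx-k')
\]
is a ghost for $\theta$, and it is again in $C_c^\infty((0,1)^2)$. By
self-similarity, it is also a ghost in every direction in which $h$ was one.
Repeat this for each of the given directions.
\end{proof}

\section{The Sierpinski gasket and carpet}\label{sec:sie}

For the gasket, $b=2$ and $B=\{(0,0),(1,0),(0,1)\}$.

\begin{lem}
The alphabet of the gasket is admissible.
\end{lem}

\begin{proof}
The zeros of $p$ are $\pm(\frac13,-\frac13)$. We have
\[
|p|^2=1+\frac13\sum_{r\in\mathcal R}e_r,\qquad
\mathcal R=\{\pm(1,0),\ \pm(0,1),\ \pm(1,-1)\}.
\]
For $r,r'\in\mathcal R$, the vector $r+r'$ lies in $2\Z^2$ exactly when
$r'=\pm r$. Hence $\cL e_r=\frac13(1+e_r)$, and so $\int e_r\,d\nu=\frac12$. It
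follows that
\[
\int|p|^2\,d\nu=2.
\]
By Jensen's inequality, $\chi\le1$, with equality only if $|p|^2=2$ on the
support of $\nu$.

Take $u\in[-\frac12,\frac12]^2$ in that support. The points $2^{-j}u$, $j\ge1$,
are not zeros of $p$. Since $\nu\circ\cL=\nu$, they also belong to the support,
and hence so does $0$. But $|p(0)|^2=3$. Thus $\chi<1$.
\end{proof}

\begin{cor}\label{cor:gasket}
Theorem \ref{thm:main} and Corollaries \ref{cor:kac} and \ref{cor:sob} hold for
the Sierpinski gasket, with $\gamma=\frac12\log_2\frac32$. In particular, two
H\"older functions of exponent $0.3$ on the gasket coincide as soon as they have
the same X-ray for one irrational $\theta$.
\end{cor}

\begin{example}[Other admissible alphabets]
Condition (i) of Definition \ref{def:adm} holds whenever the convex hull of $B$
is a triangle. Indeed, a zero of $p$ gives a common zero of $\sum_{d\in B}z^d$
and $\sum_{d\in B}z^{-d}$. The Newton polygon of a non-monomial common factor
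would be a positive homothet of both the triangle and its negative. So there is
no such factor, and B\'ezout's theorem applies.

Let $\mathcal E$ be the number of solutions in $B$ of
$d_1+d_2\equiv d_3+d_4\pmod b$. Then $\cL(|p|^2)\le\mathcal E/N^2$. By Jensen's
inequality, condition (ii) holds whenever $\mathcal E<bN^2$.

For instance, fix $1<a<3/2$. Take $(0,0)$, $(b-1,0)$, $(0,b-1)$, and add each
other lattice point of this triangle independently with probability $b^{a-2}$.
Then $N$ is of order $b^a$ with high probability, and
$\E\mathcal E=O(b^{2a}+b^{4a-2})=o(b^{1+2a})$. So $B$ is admissible with
probability tending to $1$ as $b\to\infty$.
\end{example}

The words ``almost every'' in Theorem \ref{thm:main}(ii) cannot be replaced by
``every irrational''. The next proof adapts the category argument used for
singular projections in \cite{NPS,SV}. It does not need admissibility, and it
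covers the Sierpinski carpet ($b=3$, $N=8$) as well as the gasket.

\begin{thm}\label{thm:baire}
Suppose that $b$ is a prime which does not divide $N$. Then, for all $\theta$ in
a dense $G_\delta$ set, $X_\theta$ is injective on $H^s(\mu)$ for every
$s\in(0,1)$.
\end{thm}

\begin{proof}
A sum of $N$ roots of unity, whose orders are powers of $b$, can vanish only if
$b\mid N$. Hence $\widehat\mu(k)=\prod_{j\ge1}N^{-1/2}p(b^{-j}k)\ne0$ for all
$k\in\Z^2$.

For $l\in\Z^2$ and $m\ge1$, let $\mathcal O_{l,m}$ be the set of $\theta$ for
which there exist $n\ge m$ and $k\in\Z^2$ with
\[
|\widehat\mu(k)|>1/n,\qquad\dist(b^nk+l,\R v)<b^{-n}.
\]
This set is open. It is dense, since for each $k$ with $k_1\ne0$ it contains the
slope of $b^nk+l$ for all large $n$.

Let $\theta$ belong to all the $\mathcal O_{l,m}$, and let $f\in H^s(\mu)$
satisfy $X_\theta f=0$. The function $E_ne_{b^nk}$ is the constant
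$\widehat\mu(k)$. So by \eqref{eq:approx},
\[
|\widehat{f\mu}(b^nk+l)-\widehat\mu(k)\,\widehat{f\mu}(l)|
\le\|fe_l-E_n(fe_l)\|\le C_lb^{-ns}.
\]
Since $\widehat{f\mu}$ is Lipschitz and vanishes on $\R v$, we get
$|\widehat{f\mu}(l)|\le C_l\,nb^{-ns}$ for arbitrarily large $n$. Thus
$\widehat{f\mu}=0$ on $\Z^2$. As $\mu$ is carried by the open unit square,
$f=0$.
\end{proof}

\begin{rem}[What remains open]
We have not decided the endpoint $s=\gamma$. Our sharpness statement concerns
Sobolev spaces, and we do not know whether $\gamma$ is also the critical
H\"older exponent. The Sierpinski carpet is not admissible, since its polynomial
$p$ vanishes on a curve. Theorem \ref{thm:main}(ii), (iii) and Theorem
\ref{thm:baire} apply to it, but its threshold in a typical direction is not
determined here.
\end{rem}

\end{document}
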